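# Which smooth convex losses gain from class reweighting in feature learning? A Gaussian toy model with learned bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how class-wise reweighting affects the direction learned by a linear classifier on two imbalanced Gaussian classes of equal variance, when the bias is learned together with the weights. The dimension tends to infinity at a fixed, large ratio $\alpha$ of sample size to dimension. We consider unregularized training with nonnegative, smooth, strictly convex margin losses that are decreasing or analytic and satisfy mild regularity conditions.

To leading order in $1/\alpha$, equal weights are optimal at all noise levels and class proportions for exactly three such losses: square, logistic, and exponential. For every other one, reweighting strictly improves the learned direction for almost all parameter values. At the next order the logistic loss drops out as well, and we compute its optimal weight.

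For the logistic loss at a fixed norm below the calibrated one, we prove that at large $\alpha$ the direction deteriorates monotonically from no reweighting to full class balancing. For the square loss we give an exact finite-size result for any number of classes.

## 1 Introduction

Class frequencies in classification data are often very uneven, and a common remedy is to give rare classes more weight in the loss. This moves the decision boundary in the desired direction, but its effect on the learned features is less clear. Kang et al. (2020) found that deep neural networks (DNNs) learn their best features without rebalancing, and that only the last layer should be rebalanced. Cao et al. (2019) made a related observation.

Obuchi and Tanaka (2025) asked when this happens in a model with two Gaussian classes. They measured feature quality by the overlap between the learned and the true direction. Using the replica method, they found that equal weights are a stationary point of the overlap for every margin loss, provided that the variances agree and the boundary is held midway between the class centers.

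Under those conditions the two classes contribute identically distributed terms to the loss, so the learner does not see the imbalance. A learned bias destroys this symmetry. For that case their numerical solutions depended strongly on the loss. With cross entropy they even favored removing weight from the minority class, which the authors regarded as counterintuitive.

In this paper we determine for which losses Kang et al.'s observation survives a learned bias. We work with the smooth strictly convex losses specified in sec. 2.2, in the high-dimensional limit with a large sample ratio $\alpha$.

Our main result concerns unregularized training. To leading order in $1/\alpha$, the observation holds for the square, logistic, and exponential losses. For every other loss in the class it fails for almost every noise level and class proportion. The three exceptions have three different causes: constant curvature, likelihood efficiency, and absorption of the weights by the bias. We show that the second cause does not survive the first high-dimensional correction.

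Two further results address questions left open by Obuchi and Tanaka. At large $\alpha$, we trace the counterintuitive behavior of cross entropy to their norm constraint, which makes the classifier under-confident. For the square loss, we treat supervised learning with any number of classes at finite size.

Section 2 gives the setup and reviews related work. Section 3 presents the analysis, and sec. 4 concludes. Longer computations are in the appendices. No step relies on the replica method or on numerical evidence.

## 2 Problem setup, formulation, and related work

### 2.1 Data-generation process

The label $y=\pm1$ has probabilities $r_+=r\in(0,1)$ and $r_-=1-r$. We use the equal-variance model of Obuchi and Tanaka, with inputs divided by the noise level $\sigma$:
$$
\boldsymbol x=y\varepsilon\boldsymbol e+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,I_N),\qquad \|\boldsymbol e\|=1,\qquad \varepsilon=1/\sigma .
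$$
The dataset consists of $M$ independent pairs $(\boldsymbol x_\mu,y_\mu)$. Throughout, $Z$ denotes a standard Gaussian variable.

### 2.2 Classifier and loss

Given weights $s_\pm>0$ with $s_++s_-=1$, the learner minimizes
$$
\mathcal H(\boldsymbol w,b)=\sum_{\mu=1}^M s_{y_\mu}\,\ell\big(y_\mu(\boldsymbol w^\top\boldsymbol x_\mu+b)\big)
$$
over both $\boldsymbol w$ and $b$. The norm of $\boldsymbol w$ is free unless we say that it is fixed.

We put $\gamma=\log(s_+/s_-)$. No reweighting is $\gamma=0$, and class balancing is $\gamma_{\rm bal}=\log(r_-/r_+)$. Feature quality is the overlap $\hat{\boldsymbol w}^\top\boldsymbol e/\|\hat{\boldsymbol w}\|$ of the minimizer. It determines the error rates attainable by retuning the bias afterwards.

A loss $\ell:\mathbb R\to[0,\infty)$ is called **admissible** if:

- it is $C^\infty$, with $\ell''>0$ and $\ell'(0)<0$;
- each of its derivatives grows at most exponentially;
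- it is decreasing or real-analytic.

We identify $\ell(h)$ with $c_1\ell(c_2h)+c_3$ for $c_1,c_2>0$, since these give the same direction at free norm. Examples are
$$
\ell_{\rm sq}(h)=(1-h)^2,\qquad \ell_{\rm lo}(h)=\log(1+e^{-h}),\qquad \ell_{\rm ex}(h)=e^{-h},
$$
as well as the probit loss and the smoothed hinge $\sqrt{1+h^2}-h$. We write $g=-\ell'$.

### 2.3 High-dimensional formulation

We let $N\to\infty$ with $M/N\to\alpha$, and write $m(\gamma,\alpha)$ for the limit in probability of the overlap. Its behavior at large $\alpha$ is governed by the population loss
$$
\mathcal L(\omega,b)=\sum_y\pi_y\,\mathbb E\,\ell(h_y^0),\qquad h_y^0=\omega(\varepsilon+Z)+yb,\qquad \pi_y=\frac{r_ys_y}{r_+s_++r_-s_-}.
$$
We abbreviate $\pi=\pi_+$. The function $\mathcal L$ has a positive definite Hessian. It is also coercive, because $\ell\ge0$ and $\ell(-\infty)=\infty$. Put
$$
A_y=\mathbb E\,g(h_y^0),\qquad B_y=\mathbb E\,g(h_y^0)^2,\qquad C_y=\mathbb E\,\ell''(h_y^0).
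$$
By Gaussian integration by parts, the unique minimizer satisfies
$$
\pi_+A_+=\pi_-A_-,\qquad \varepsilon\sum_y\pi_yA_y=\omega\sum_y\pi_yC_y. \tag{1}
$$
At $\omega=0$ the optimal bias has $g(\pm b)>0$, so $\partial_\omega\mathcal L<0$ there. Hence the minimizer has $\omega>0$, and (1) gives $A_\pm>0$.

Our central quantity, evaluated at this minimizer, is
$$
V(\gamma)=\sum_y\frac{B_y}{r_yA_y^2}. \tag{2}
$$
When the norm is fixed at $\|\boldsymbol w\|=\omega$, we define $V$ in the same way but minimize $\mathcal L$ over $b$ only.

For the logistic loss, the free minimizer reproduces the log-odds under the class prior $\pi$. Thus $\omega=2\varepsilon$ and $b=\log(r_+/r_-)+\gamma$. We call $2\varepsilon$ the *calibrated norm*.

### 2.4 Related work

Mignacco et al. (2020) and Loureiro et al. (2021) proved exact asymptotics for convex losses on Gaussian mixtures. Lyu et al. (2025) studied imbalanced data through a variational problem of the kind used in Appendix A. Stromberg et al. (2025) derived equations for class-weighted training with a bias, and optimized the worst-class error of the square loss. Equations (3) below are a form of these known systems, and we claim no novelty for them.

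Mai and Liao (2019) and Taheri et al. (2020) showed that the square loss is the best convex loss for balanced Gaussian mixtures. Our separation of $g$ into an affine part and a remainder is in the same spirit. These works compare losses with one another, whereas we compare each loss with its own reweightings.

In fixed dimension, unweighted logistic regression is known to be efficient under case-control sampling (Prentice and Pyke, 1979; Scott and Wild, 1986; Breslow et al., 2000). Efron (1975) computed its variance for Gaussian classes. Thus part (i) of Theorem 2 is essentially classical. The new content is the converse, part (ii), and the high-dimensional failure in Theorem 3.

Xue and Hall (2015) showed that rebalancing can improve linear discriminant analysis asymptotically when the class covariances differ. Thrampoulidis et al. (2020) obtained asymptotic errors for multiclass least squares, including weighted versions. Theorem 6 instead concerns the learned subspace at finite size. Its proof combines the Gauss–Markov theorem with a classical rotation argument, as in Reed et al. (1974).

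## 3 Theoretical Analysis

### 3.1 Overview

We first show that $V$ determines the overlap at large $\alpha$. We then decompose $V$ and classify the losses for which $\gamma=0$ is optimal. Next we examine cross entropy in more detail. Finally we turn to more than two classes.

### 3.2 Equations of state

Given order parameters $(\omega,b,t,m)$ with $t\ge0$, define functions $d_\pm$ and $h_\pm$ of $Z$ by
$$
d_y=t s_y\,g(h_y),\qquad h_y=\omega(\varepsilon m+Z)+yb+d_y .
$$
They are uniquely determined because $g$ is decreasing. The equations of state (EOS) are
$$
\begin{gathered}
r_+\mathbb E d_+=r_-\mathbb E d_-=\frac{\omega m}{2\alpha\varepsilon},\qquad
\alpha\sum_yr_y\mathbb E d_y^2=\omega^2(1-m^2),\\
-\alpha\sum_yr_y\mathbb E[Zd_y]=\omega(1-\lambda).
\end{gathered}\tag{3}
$$
At free norm, $\lambda=0$. At fixed norm, $\omega$ is given and $\lambda$ is an unknown.

**Proposition 1.** *Fix $\sigma$, $r$, and a compact interval $I$. Consider an admissible loss at free norm, or the logistic loss at a fixed norm $0<\omega<2\varepsilon$. There is $\alpha_0$ such that, for $\alpha\ge\alpha_0$ and $\gamma\in I$, a minimizer exists with probability tending to one and the limit $m(\gamma,\alpha)>0$ exists. Moreover, $\alpha(1-m^2)$ extends to a smooth function of $(\gamma,1/\alpha)\in I\times[0,1/\alpha_0]$, and*
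$$
\alpha(1-m^2)=\frac{V(\gamma)}{4\varepsilon^2}+O(1/\alpha). \tag{4}
$$

The proof is in Appendix A. By (4), a smaller $V$ means better features.

### 3.3 Losses for which no reweighting is optimal

**Theorem 2.** *Let $\ell$ be admissible and let the norm be free.*

*(i) For the square and logistic losses, $V(\gamma)>V(0)$ for all $\sigma$, $r$, and $\gamma\ne0$. For the exponential loss, $V$ does not depend on $\gamma$.*

*(ii) For every other admissible loss, $V'(0)\ne0$ for Lebesgue-almost every $(\sigma,r)$. For each such pair there are $\gamma\ne0$ and $c>0$ such that, for all large $\alpha$,*
$$
1-m(\gamma,\alpha)^2\le(1-c)\big(1-m(0,\alpha)^2\big).
$$

The proof starts from a decomposition of $V$. Let $\theta$ be the share of the total curvature carried by the positive class. By (1),
$$
\theta:=\frac{\pi_+C_+}{\pi_+C_++\pi_-C_-}=\frac{\omega C_+}{2\varepsilon A_+},\qquad 1-\theta=\frac{\omega C_-}{2\varepsilon A_-}. \tag{5}
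$$
The orthogonal projection of $g(h_y^0)$ onto the span of $1$ and $Z$ is $A_y-\omega C_yZ$. Write $A_y^2R_y$ for the mean square of the remainder, so that
$$
B_y=A_y^2+\omega^2C_y^2+A_y^2R_y .
$$
Substituting this and (5) into (2) gives
$$
r(1-r)V=1+4\varepsilon^2r(1-r)+4\varepsilon^2(\theta-r)^2+(1-r)R_++rR_- . \tag{6}
$$

The weights therefore enter through two costs. The cost $(\theta-r)^2$ vanishes exactly when $s_+C_+=s_-C_-$, that is, when examples of both classes carry the same average weighted curvature. The cost involving $R_\pm$ measures the nonlinearity of $g$.

**Proof of (i).** For the square loss, $R_\pm=0$ and $\theta=\pi$. The claim follows from (6), since $\pi=r$ only at $\gamma=0$.

For the exponential loss, the substitution $b\mapsto b+\gamma/2$ turns the weighted loss into a multiple of the unweighted one. Thus neither $V$ nor the finite-sample direction depends on $\gamma$.

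For the logistic loss, let $p=\mathbb P(y=1\mid\boldsymbol x)$ and $Q=\mathbb E[p(1-p)]$. Let $\nu$ be the law of $\boldsymbol x$ tilted by $p(1-p)/Q$. At the population minimizer,
$$
s_y\,g(h_y^0)=u\,|\mathbf 1_{y=1}-p|,\qquad u=\frac{s_+}{1-p+e^\gamma p}.
$$
By (1), $V=4\mathbb E[s_y^2g^2]/(\mathbb E[s_yg])^2$, where the expectations now include the label. Hence
$$
V(\gamma)=\frac1Q\,\frac{\mathbb E_\nu u^2}{(\mathbb E_\nu u)^2}
=\frac{1+\gamma^2\operatorname{Var}_\nu p+O(\gamma^3)}{Q}. \tag{7}
$$
The function $u$ is constant only at $\gamma=0$, so the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of (ii).** The quantities $\theta$ and $R_\pm$ depend only on $(\pi,\varepsilon)$. At $\gamma=0$ we have $\pi=r$ and $d\pi/d\gamma=r(1-r)$. Hence (6) gives
$$
V'(0)=\Big[8\varepsilon^2(\theta-\pi)\,\partial_\pi\theta+(1-\pi)\,\partial_\pi R_++\pi\,\partial_\pi R_-\Big]_{\pi=r}. \tag{8}
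$$
Gaussian averages of exponentially bounded functions are analytic in the mean and in the positive variance. By the analytic implicit function theorem, (8) is analytic in $(\varepsilon,r)\in(0,\infty)\times(0,1)$. It therefore vanishes either on a null set or identically. Where it is nonzero, the claim about $m$ follows from (4).

Suppose that (8) vanishes identically. We identify $\ell$ by expanding at weak signal.

*Step 1: the expansion.* Let $a\in(0,\infty]$ be the zero of $g$, with $a=\infty$ if there is none. In the latter case $g(\infty)=0$, because $\ell\ge0$. At $\varepsilon=0$ the minimizer of $\mathcal L$ is $(0,\beta)$, where
$$
\pi=\frac{g(-\beta)}{g(\beta)+g(-\beta)} .
$$
This relation is a diffeomorphism between $\beta\in(-a,a)$ and $\pi\in(0,1)$.

The minimizer is smooth in $(\pi,\varepsilon)$ across $\varepsilon=0$, with $\omega$ odd and $b$ even in $\varepsilon$. Hence $\theta$ and $R_\pm$ are smooth and even in $\varepsilon$, and the expansions below may be differentiated in $\pi$.

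Put $\eta=\ell''/g$. From (5),
$$
\omega=\frac{2\varepsilon}{\eta(\beta)+\eta(-\beta)}+O(\varepsilon^3),\qquad
\theta=\theta_0+O(\varepsilon^2),\qquad \theta_0=\frac{\eta(\beta)}{\eta(\beta)+\eta(-\beta)} .
$$
The leading non-affine part of $g(h_y^0)$ is $\tfrac12\omega^2g''(y\beta)(Z^2-1)$. Therefore
$$
R_y=\frac{\omega^4}{2}\left(\frac{g''(y\beta)}{g(y\beta)}\right)^2+O(\varepsilon^6). \tag{9}
$$

At order $\varepsilon^2$, the vanishing of (8) gives $(\theta_0-\pi)\partial_\pi\theta_0=0$. On the open set where $\partial_\pi\theta_0\neq0$ we have $\theta_0=\pi$. So the continuous function $\partial_\pi\theta_0$ takes only the values $0$ and $1$, and is constant. Since $\theta_0(1/2)=1/2$, either $\theta_0\equiv\pi$ or $\theta_0\equiv1/2$.

*Step 2: the case $\theta_0\equiv\pi$.* By (5), $\ell''$ is even on $(-a,a)$. So $g(\beta)+g(-\beta)$ is constant, and we normalize it to $1$. Then $g(-\beta)=\pi$ and $g(\beta)=1-\pi$. Put
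$$
k(\pi)=\ell''(\beta)=\frac{d\pi}{d\beta},\qquad \phi(\pi)=\pi(1-\pi)\frac{k'(\pi)}{k(\pi)} .
$$
We have $\ell'''(\beta)=kk'$ and $\omega=2\varepsilon\pi(1-\pi)/k+O(\varepsilon^3)$.

Expand $C_\pm$ around $\pm b$. Since $\ell''$ is even,
$$
C_+-C_-=2\omega\varepsilon\,\ell'''(\beta)+O(\varepsilon^4)=4\varepsilon^2k\phi+O(\varepsilon^4).
$$
Equations (5) and (9) now give
$$
\begin{gathered}
\theta-\pi=4\varepsilon^2\pi(1-\pi)\phi+O(\varepsilon^4),\\
R_+=8\varepsilon^4\pi^2\phi^2+O(\varepsilon^6),\qquad R_-=8\varepsilon^4(1-\pi)^2\phi^2+O(\varepsilon^6).
\end{gathered}
$$
The coefficient of $\varepsilon^4$ in (8) is thus $16\pi(1-\pi)\phi(\phi'+2)$, and it must vanish.

Consequently $\phi'=-2$ where $\phi\ne0$, while $\phi'=0$ in the interior of the zero set of $\phi$. These two sets have dense union, so the continuous function $\phi'$ is constant. Also $\phi(1/2)=0$, because $\ell'''(0)=0$. Two possibilities remain.

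- If $\phi\equiv0$, then $k$ is constant. So $a<\infty$ and $\ell$ is quadratic on $(-a,a)$. Since $\ell$ is then not decreasing, it is analytic, and hence it is the square loss.
- If $\phi=1-2\pi$, then $d\pi/d\beta=c\pi(1-\pi)$ for some $c>0$. So $a=\infty$ and $g(\beta)=1/(1+e^{c\beta})$. This is the logistic loss.

*Step 3: the case $\theta_0\equiv1/2$.* Now $\eta$ is even. This forces $a=\infty$, since otherwise $\eta(\beta)\to\infty$ as $\beta\uparrow a$ while $\eta(-\beta)$ stays bounded.

Normalize $g(0)=1$ and write $g=e^{-\Psi}$. Then $\Psi'=\eta$, the function $\Psi$ is odd, and $2\pi-1=\tanh\Psi(\beta)$. Also $\omega=\varepsilon/\eta(\beta)+O(\varepsilon^3)$.

Since $g''/g=\eta^2-\eta'$,
$$
-\partial_u\log\mathbb E\,g(u+\omega Z)=\eta(u)-\omega^2\Big(\eta\eta'-\frac{\eta''}2\Big)(u)+O(\omega^4).
$$
Evaluate this at $u=yb+\omega\varepsilon$, and use $\omega\varepsilon=\omega^2\eta(b)+O(\varepsilon^4)$. The terms odd in $y$ cancel, leaving
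$$
C_y/A_y=\eta(b)+\tfrac12\omega^2\eta''(b)+O(\varepsilon^4).
$$
Hence $\theta=1/2+O(\varepsilon^4)$, and the first term of (8) is $O(\varepsilon^6)$.

Put $\chi(\pi)=-\eta'(\beta)/\eta(\beta)^2$. Then (9) becomes $R_y=\tfrac12\varepsilon^4(1+y\chi)^2+O(\varepsilon^6)$. The coefficient of $\varepsilon^4$ in (8) is $\chi'(\chi+1-2\pi)$, and it must vanish. As in Step 1, $\chi'$ is identically $0$ or identically $2$. Also $\chi(1/2)=0$.

- If $\chi\equiv0$, then $\eta$ is constant and $\ell$ is the exponential loss.
- If $\chi=2\pi-1=\tanh\Psi$, then $(\eta\cosh\Psi)'=0$. So $\sinh\Psi=c\beta$ and $g(\beta)=\sqrt{1+c^2\beta^2}-c\beta$. This is not integrable at $+\infty$, which contradicts $\ell\ge0$.

Thus (8) vanishes identically only for the three losses of part (i). ∎

### 3.4 Behavior of the cross-entropy loss

#### 3.4.1 Free norm: the high-dimensional correction

The square and exponential losses keep their property at finite size, by Theorem 6 and by the substitution above, respectively. The logistic loss loses it already at finite $\alpha$.

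Let $p$, $Q$, and $\nu$ be as in (7), and let $f=\log(p/(1-p))$. Let $p^\perp$ be the residual of $p$ after projection onto the span of $1$ and $f$ in $L^2(\nu)$. Define
$$
\Gamma=\mathbb E_\nu\big[(p-\mathbb E_\nu p)(p^\perp)^2\big].
$$

**Theorem 3.** *Consider the logistic loss at free norm. Fix $\sigma$, $r$, and a compact interval $I$ with $0$ in its interior. For large $\alpha$, the overlap $m(\cdot,\alpha)$ has a unique maximizer on $I$, namely*
$$
\gamma_*=-\frac{\Gamma}{\alpha\,Q\operatorname{Var}_\nu p}+O(\alpha^{-2}).
$$
*For each $\sigma$, we have $\Gamma>0$ for all sufficiently small $r$, and $\Gamma\neq0$ for all but countably many $r$.*

The proof is in Appendix B. Under strong imbalance, the correction gives the minority class less weight than the majority. For fixed $\sigma$ and $r$ the gain is small: it reduces $1-m^2$ by a relative amount $O(\alpha^{-2})$.

#### 3.4.2 Fixed norm: the role of calibration

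We next fix the norm, as Obuchi and Tanaka did. The weights then act at leading order.

**Theorem 4.** *Consider the logistic loss at a fixed norm $\omega>0$, with $r<1/2$.*

*(i) If $\omega<2\varepsilon$, then $V'>0$ on $[0,\gamma_{\rm bal}]$. For all large $\alpha$, the overlap $m(\cdot,\alpha)$ is strictly decreasing on a neighborhood of this interval.*

*(ii) If $\omega>2\varepsilon$, then $V'(0)<0$.*

Part (ii) is a statement about $V$ only, because Proposition 1 does not cover $\omega>2\varepsilon$.

Write $P(h)=1/(1+e^{-h})$. The following lemma is proved in Appendix C.

**Lemma 5.** *Let $J(c)$ be the variance of $P(h)$ under the density proportional to $e^{-(h-c)^2/2\omega^2}/\cosh(h/2)$. Then $J$ is even and strictly decreasing in $|c|$.*

**Proof of Theorem 4.** Let $A(u)=\mathbb E g(u+\omega Z)$ and $B(u)=\mathbb E g(u+\omega Z)^2$. Using $g'=-g(1-g)$, we find
$$
(B/A^2)'=2\operatorname{Var}_u(g)/A,
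$$
where the variance is under $\mathcal N(u,\omega^2)$ tilted by $g$. Since $g(h)=1-P(h)=e^{-h/2}/(2\cosh(h/2))$, this variance equals $J(u-\omega^2/2)$.

The first equation of (1) says that $1/(r_yA_y)$ is proportional to $s_y$. It also shows that $db/d\gamma>0$, and that $b=0$ at $\gamma_{\rm bal}$. Therefore $V'(\gamma)$ has the sign of
$$
s_+J(c_0+b)-s_-J(c_0-b),\qquad c_0=\omega(2\varepsilon-\omega)/2. \tag{10}
$$

Suppose $c_0>0$ and $0\le\gamma\le\gamma_{\rm bal}$. Then $s_+\ge s_-$ and $b\le0$, and at least one of these inequalities is strict. By Lemma 5, (10) is positive. Proposition 1 transfers this to $m$.

If $c_0<0$ and $\gamma=0$, then $|c_0+b|>|c_0-b|$, so (10) is negative. ∎

In our units the cross-entropy classifier of Obuchi and Tanaka has $\omega=2\sigma$. It lies below the calibrated norm exactly when $\sigma<1$, which includes their value $\sigma=0.6$. Theorem 4 thus accounts, at large $\alpha$, for the sign of the effect they observed.

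Dominated convergence also gives $J(c)\sim\text{const}\cdot e^{-2|c|}$ as $|c|\to\infty$. By (10), any stationary point $\gamma\le0$ of $V$ therefore tends to $-4c_0$ as $r\to0$. At $\sigma=0.6$ this corresponds to $s_+\approx0.006$, close to the optimum $s_+=0$ that they report for $r=0.2$ and $\alpha=20$.

To summarize, for admissible losses with a learned bias:

1. At free norm and leading order, no reweighting is always optimal for exactly three losses.
2. At free norm, some reweighting strictly helps for almost every $(\sigma,r)$ and all large $\alpha$, unless the loss is square or exponential.
3. For cross entropy below the calibrated norm and at large $\alpha$, every step from no reweighting toward class balancing harms the features.

### 3.5 Relevance to DNNs

Kang et al. compared instance-balanced, square-root, and class-balanced sampling. In expectation these correspond to $\gamma=0$, $\gamma_{\rm bal}/2$, and $\gamma_{\rm bal}$. Theorem 4(i) ranks them in this order, with the best first.

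Our results concern linear features and prove nothing about nonlinear networks. They do suggest two experiments: replacing cross entropy by another loss, and varying the logit scale. In the toy model, either change can move the optimum away from equal weights.

### 3.6 More than two classes at finite size

Let class $y\in\{1,\dots,K\}$ supply $n_y\ge2$ independent samples from $\mathcal N(\boldsymbol\mu_y,\sigma_y^2\Sigma)$. The centers are distinct but otherwise arbitrary, and $\Sigma\succ0$. Assume
$$
k:=K-1<N\le n:=\sum_y(n_y-1).
$$

We fit $W^\top\boldsymbol x+\boldsymbol b$ to the one-hot labels by least squares with class weights $s_y>0$. The learned feature space is the column space $\mathcal U_s$ of $W$. For a pair of classes, put $\Delta=\boldsymbol\mu_y-\boldsymbol\mu_{y'}$. The best squared overlap attainable by retraining a classifier on these features is
$$
m_{yy'}^2=\max_{0\ne\boldsymbol w\in\mathcal U_s}\frac{(\boldsymbol w^\top\Delta)^2}{(\boldsymbol w^\top\Sigma\boldsymbol w)(\Delta^\top\Sigma^{-1}\Delta)} .
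$$
A uniformly random subspace in whitened coordinates gives $k/N$ on average.

**Theorem 6.** *In this setting, every pair of classes satisfies*
$$
\mathbb E\,m_{yy'}^2=\frac kN+\mathcal A(s)\Big(\bar m_{yy'}^2-\frac kN\Big).
$$
*Here $\bar m_{yy'}^2$ does not depend on the weights. The factor $\mathcal A(s)$ does not depend on the pair, the centers, or $\Sigma$. It is maximal if and only if $s_y\sigma_y^2$ is the same for all classes.*

*Moreover, $\bar m_{yy'}^2>k/N$ if $K=2$, or if*
$$
\Lambda:=\frac{\Delta^\top\Sigma^{-1}\Delta}{\sigma_y^2/n_y+\sigma_{y'}^2/n_{y'}}>\frac{kN}{N-k}.
$$

Under equal variances, no reweighting is therefore the unique optimum for all such pairs at once, including pairs of rare classes.

**Proof.** A linear change of coordinates reduces the problem to $\Sigma=I$. Let $\mathcal D$ be the span of the differences of the sample means, which almost surely has dimension $k$. Let $S$ be the weighted within-class scatter matrix.

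The normal equations have the form $(S+S_{\rm b})W=C$. The columns of $C$ span $\mathcal D$, and those of the between-class scatter $S_{\rm b}$ lie in $\mathcal D$. Hence $W$ has rank $k$, and $\mathcal U_s=S^{-1}\mathcal D$.

We can write $S=X^\top TX$, where $X$ is an $n\times N$ standard Gaussian matrix independent of the sample means. The diagonal matrix $T$ contains $s_y\sigma_y^2$ with multiplicity $n_y-1$.

Condition on $\mathcal D$ and split $X=(X_1,X_2)$ along $\mathcal D\oplus\mathcal D^\perp$. Then $\mathcal U_s$ is the graph over $\mathcal D$ of the matrix
$$
E=-LX_1,\qquad L=(X_2^\top TX_2)^{-1}X_2^\top T .
$$
The law of $E$ is invariant under left and right multiplication by orthogonal matrices. The projector $\Pi_{\mathcal U_s}$ has trace $k$, and its $\mathcal D$-block is $(I+E^\top E)^{-1}$. Therefore
$$
\mathbb E[\Pi_{\mathcal U_s}\mid\mathcal D]=\mathcal A\,\Pi_{\mathcal D}+(1-\mathcal A)\frac kNI,\qquad
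\mathcal A=\frac{(N/k)\,\mathbb E\operatorname{tr}(I+E^\top E)^{-1}-k}{N-k}.
$$
This gives the formula, with $\bar m^2_{yy'}=\mathbb E\|\Pi_{\mathcal D}\Delta\|^2/\|\Delta\|^2$.

Given $X_2$, the matrix $E^\top E$ has the law of $G^\top LL^\top G$, with $G$ standard Gaussian. Let $L_0=(X_2^\top X_2)^{-1}X_2^\top$. Since $(L-L_0)X_2=0$,
$$
LL^\top=L_0L_0^\top+(L-L_0)(L-L_0)^\top .
$$
So $\mathcal A$ is maximal exactly when $L=L_0$ almost surely. This holds if $T$ is scalar. Otherwise it requires the column space of $X_2$ to be $T$-invariant. That event has probability zero, because this space is uniformly distributed and has dimension strictly between $0$ and $n$.

Finally, $\mathcal D$ contains the difference of the two sample means. With $U=\sqrt\Lambda+Z$ and an independent $\chi^2_{N-1}$, the Cauchy–Schwarz inequality gives
$$
\bar m_{yy'}^2\ge\mathbb E\frac{U^2}{U^2+\chi^2_{N-1}}\ge\frac{\Lambda}{\Lambda+N}.
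$$
The last expression exceeds $k/N$ under the stated condition. The middle one always exceeds $1/N$, because $U^2$ is stochastically strictly larger than $Z^2$. This covers $K=2$. ∎

## 4 Conclusion

With a learned bias, the optimality of no reweighting in the Gaussian model is a rigid property of the loss. Among admissible losses at free norm, it singles out the square, logistic, and exponential losses at leading order. Only the square and exponential losses keep it beyond that order. For cross entropy at fixed norm, calibration decides in which direction a small reweighting lowers $V$. For the square loss, the property extends to any number of classes at finite size.

The classification does not cover nonsmooth or nonconvex losses, such as the hinge and zero-one losses. The statements about the overlap in Theorems 2–4 require large $\alpha$, with a threshold that we have not made explicit. Random resampling is not treated. Extending Theorem 4 to the multiclass softmax loss remains open.

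## A Proof of Proposition 1

### A.1 Solving the EOS

Put $\delta=1/\alpha$, $t=\delta\tau$, and $d_y=\delta\psi_y$. Then (3) becomes
$$
r_y\mathbb E\psi_y=\frac{\omega m}{2\varepsilon},\qquad
\delta\sum_yr_y\mathbb E\psi_y^2=\omega^2(1-m^2),\qquad
-\sum_yr_y\mathbb E[Z\psi_y]=\omega(1-\lambda).
$$
These expectations are smooth up to $\delta=0$. Indeed, $h_y$ grows at most linearly in $Z$, and implicit differentiation produces only powers of $1+ts_y\ell''\ge1$ in denominators.

At $\delta=0$ and $m>0$, the system is equivalent to
$$
m=1,\qquad \partial_b\mathcal L=0,\qquad \tau\varepsilon\sum_yr_ys_yA_y=\omega,\qquad
\tau\Big(\sum_yr_ys_y\Big)\partial_\omega\mathcal L=-\lambda\omega .
$$
Its Jacobian is nonsingular in both settings, because the Hessian of $\mathcal L$ is positive definite. The implicit function theorem gives a smooth solution for small $\delta\ge0$, uniformly in $\gamma\in I$.

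The function $(1-m^2)/\delta=\sum_yr_y\mathbb E\psi_y^2/\omega^2$ is smooth, and it equals $V/4\varepsilon^2$ at $\delta=0$. In the fixed-norm case $\lambda>0$ for small $\delta$, since $\min_b\mathcal L$ has negative derivative for $\omega<2\varepsilon$.

It remains to show that this solution describes the minimizer. We take $\alpha>1$.

### A.2 Gaussian comparison

We use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2018), in the form with auxiliary variables given by Miolane and Montanari (2021).

> Let $G,\boldsymbol z,\boldsymbol q$ have independent standard Gaussian entries, and let $\psi$ be continuous. Define $\Phi=\min_{(\boldsymbol v,\boldsymbol a)}\max_{\boldsymbol u}\{\boldsymbol u^\top G\boldsymbol v+\psi(\boldsymbol v,\boldsymbol a,\boldsymbol u)\}$ over compact sets. Define $\tilde\Phi$ by replacing $\boldsymbol u^\top G\boldsymbol v$ with $\|\boldsymbol v\|\boldsymbol z^\top\boldsymbol u+\|\boldsymbol u\|\boldsymbol q^\top\boldsymbol v$. Then $\mathbb P(\Phi<x)\le2\mathbb P(\tilde\Phi\le x)$ for all $x$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\tilde\Phi\ge x)$.

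Write $\boldsymbol w=\kappa\boldsymbol e+\boldsymbol v$ with $\boldsymbol v\perp\boldsymbol e$, and put $\rho=\|\boldsymbol v\|$ and $\Omega=(\kappa,\rho,b)$. The margins are $\kappa(\varepsilon+\zeta_\mu)+y_\mu b+(G\boldsymbol v)_\mu$. Here $\boldsymbol\zeta$ and $G$ are standard Gaussian, independent of each other and of the labels. Define
$$
\begin{gathered}
L_M(\boldsymbol h)=\frac1M\sum_\mu s_{y_\mu}\ell(h_\mu),\qquad
(\boldsymbol X_\Omega)_\mu=\kappa(\varepsilon+\zeta_\mu)+\rho z_\mu+y_\mu b,\\
F_M(\Omega)=\min_{\|\boldsymbol d\|\le\rho\|\boldsymbol q\|}L_M(\boldsymbol X_\Omega+\boldsymbol d).
\end{gathered}
$$

Condition on $\boldsymbol\zeta$ and the labels. Apply the theorem with $\boldsymbol a=(\kappa,b,\boldsymbol h)$, the constraints $L_M(\boldsymbol h)\le c$, $\|\boldsymbol h\|\le R$, $\|\boldsymbol u\|\le1$, and
$$
\psi=\sum_\mu u_\mu\big(\kappa(\varepsilon+\zeta_\mu)+y_\mu b-h_\mu\big).
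$$
Then $\Phi=0$ exactly when an allowed $\boldsymbol h$ is a vector of margins. Also $\tilde\Phi=\min(\|\boldsymbol X_\Omega-\boldsymbol h\|+\boldsymbol q^\top\boldsymbol v)_+$.

Let $x\downarrow0$ and $R\to\infty$. For every $\sigma$-compact set $\mathcal O$ of order parameters, and for every fixed $\Omega$, we obtain
$$
\begin{aligned}
\mathbb P\big(\exists(\boldsymbol w,b):\ \Omega(\boldsymbol w,b)\in\mathcal O,\ \mathcal H/M\le c\big)&\le2\,\mathbb P\big(\inf_{\mathcal O}F_M\le c\big),\\
\mathbb P\Big(\min_{\|\boldsymbol v\|\le\rho}\mathcal H(\kappa\boldsymbol e+\boldsymbol v,b)/M>c\Big)&\le2\,\mathbb P\big(F_M(\Omega)>c\big).
\end{aligned}\tag{11}
$$

### A.3 Locating the minimizer

Let $X_\Omega=\kappa(\varepsilon+Z_0)+\rho Z_1+yb$, with independent standard Gaussians $Z_0,Z_1$ and a random label $y$. Put
$$
F(\Omega)=\min\{\mathbb E\,s_y\ell(X_\Omega+d):\ \mathbb E d^2\le\rho^2/\alpha\}.
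$$
The minimum is attained by weak compactness. Both $F$ and $F_M$ are convex.

For $\rho>0$, Lagrange duality gives
$$
F_M(\Omega)=\max_{u\ge0}\Big\{\frac1M\sum_\mu\inf_d\big[s_{y_\mu}\ell((\boldsymbol X_\Omega)_\mu+d)+ud^2\big]-\frac{u\rho^2\|\boldsymbol q\|^2}{M}\Big\},
$$
and likewise for $F$. Since $\ell\ge0$, the variable $u$ may be restricted to a fixed bounded interval with high probability. The average is monotone in $u$ and has a continuous limit, so the law of large numbers holds uniformly on that interval. Thus $F_M\to F$ in probability. By convexity, the convergence is locally uniform on $\{\rho>0\}$.

Let $\mathcal C=\{\rho\ge0\}$ at free norm. At fixed norm, add the constraint $\kappa^2+\rho^2\le\omega^2$. From the solution of (3), define
$$
\Omega_*=(\kappa_*,\rho_*,b_*)=(\omega m,\ \omega\sqrt{1-m^2},\ b).
$$
Let $d_*$ and $h_*$ be $d_y$ and $h_y$ evaluated at $Z=mZ_0+\sqrt{1-m^2}Z_1$.

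For $\Omega\in\mathcal C$ and any feasible $d$, (3) and the Cauchy–Schwarz inequality give
$$
\mathbb E[d_*(X_\Omega+d)]\le\frac{\lambda(\kappa\kappa_*+\rho\rho_*)}{\alpha}\le\frac{\lambda\omega^2}{\alpha}=\mathbb E[d_*h_*].
$$
Since $s_y\ell'(h_*)=-d_*/t$, convexity of $\ell$ shows that $F(\Omega)\ge F(\Omega_*)=\mathbb E s_y\ell(h_*)$.

Equality requires $X_\Omega+d=h_*$ and $d=(\rho/\rho_*)d_*$. Taking the inner product with $Z_1$ yields
$$
\rho-\rho_*=(1-\rho/\rho_*)\,\mathbb E[Z_1d_*].
$$
As $|\mathbb E[Z_1d_*]|\le\rho_*/\sqrt\alpha<\rho_*$, we get $\rho=\rho_*$, and then $\Omega=\Omega_*$. So $\Omega_*$ is the unique minimizer of $F$ on $\mathcal C$.

Take any small ball around $\Omega_*$. By local uniform convergence and convexity, there is $c>F(\Omega_*)$ such that, with high probability, the infimum of $F_M$ over $\mathcal C$ outside the ball exceeds $c$. By (11), the feasible set $\{\mathcal H/M\le c\}$ is then nonempty, and all its order parameters lie in the ball. Hence a minimizer exists and its overlap converges to $m$.

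At fixed norm, we must still show that the minimizer over $\|\boldsymbol w\|\le\omega$ lies on the sphere. Scaling $(\Omega_*,d_*)$ by $1+x$ changes the objective at rate $-\lambda\omega^2/(\alpha t)<0$ at $x=0$. By (11), the constrained minimizer is therefore not a global minimizer, with high probability. By convexity it lies on the boundary. ∎

## B Computational details for sec. 3.4.1

We compute $\dot m$ at $\gamma=0$, where a dot denotes $\partial_\gamma$ along the smooth solution of Appendix A.1. By (4) and (7), we already know that $\dot m=O(\delta^2)$.

**An exact identity.** Put $D_y=d_y/(\delta\omega)$ and $\tilde b=b/\omega$. Then $D_y=c_yg(h_y)$ for scalars $c_y$, and $h_y=\omega(\varepsilon m+y\tilde b+Z+\delta D_y)$. The EOS read
$$
r_y\mathbb E D_y=\frac m{2\varepsilon},\qquad \delta\sum_yr_y\mathbb E D_y^2=1-m^2,\qquad \sum_yr_y\mathbb E[ZD_y]=-1. \tag{12}
$$
In this appendix $f=yh_y$ denotes the training logit. At $\delta=\gamma=0$ it is the true log-odds. Define
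$$
\mathcal T(F)=\sum_yy\,r_y\,\mathbb E[\dot D_yF(f)].
$$
Equations (12) and their derivatives give, for every affine $F$,
$$
\sum_yy\,r_y\,\mathbb E[D_yF(f)]=0,\qquad \mathcal T(F)=0. \tag{13}
$$

At $\gamma=0$ we have $c_+=c_-=:c$, with $c=1/(2\varepsilon Q)+O(\delta)$. Also $D_+=c(1-P(f))$ and $D_-=cP(f)$. The derivative of the middle equation of (12) therefore becomes
$$
\mathcal T(P)=\dot m\Big(\frac m{\delta c}+\frac1{2\varepsilon}\Big). \tag{14}
$$

**The response to reweighting.** Put $T=\delta\omega c=\delta/Q+O(\delta^2)$. Differentiating $D_y=c_yg(h_y)$ gives $(1+TP'(f))\dot D_y=D_yj_y(f)$, where
$$
j_y(f)=\frac{\dot c_y}{c}-P(yf)\Big(\omega\varepsilon\dot m+y\omega\dot{\tilde b}+\frac{\dot\omega}{\omega}yf\Big).
$$
In particular, $j_+-j_-$ is an affine function of $f$ minus $2\omega\varepsilon\dot mP(f)$.

Define measures $\nu_y$ by
$$
\int F\,d\nu_y=r_y\,\mathbb E\Big[\frac{D_yF(f)}{1+TP'(f)}\Big].
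$$
Let $P^\perp$ be the residual of $P$ after projection onto affine functions in $L^2(\nu_-)$. By (13) and $\dot m=O(\delta^2)$,
$$
\mathcal T(P)=\mathcal T(P^\perp)=\int P^\perp j_+\,d(\nu_+-\nu_-)+O(\delta^2). \tag{15}
$$

At $\delta=0$, both $\nu_+$ and $\nu_-$ equal $1/(2\varepsilon)$ times the law of $f$ under $\nu$. At that point we also have $\dot\omega=\dot m=0$, $\omega\dot{\tilde b}=1$, and $\int j_+d\nu_+=0$. Hence $j_+=\mathbb E_\nu p-P$ at $\delta=0$.

**The difference of the two measures.** Changing variables from $Z$ to $f$ cancels the factor $1+TP'$ and gives
$$
\log\frac{d\nu_+}{d\nu_-}=\log\frac{r_+}{r_-}-f+\frac{T+2\omega\varepsilon m}{\omega^2}\Big(f+TP(f)-b-\frac T2\Big).
$$
Here $\omega=2\varepsilon+O(\delta)$, $m=1+O(\delta)$, and $b=\log(r_+/r_-)+O(\delta)$. Thus
$$
\frac{d\nu_+}{d\nu_-}-1=TP(f)+a_0+a_1f+O(\delta^2e^{|f|}),\qquad a_0,a_1=O(\delta).
$$
The remainder is integrable against polynomials, since $\nu_\pm$ have uniformly Gaussian tails.

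The first identity in (13) shows that $\int F\,d(\nu_+-\nu_-)=O(\delta^2)$ for $F=1$ and $F=f$. This determines $a_0$ and $a_1$ up to $O(\delta^2)$, and yields
$$
\frac{d\nu_+}{d\nu_-}-1=TP^\perp+O(\delta^2e^{|f|}).
$$
Substituting into (15) gives $\mathcal T(P)=-\delta\Gamma/(2\varepsilon Q)+O(\delta^2)$. Then (14) gives
$$
\dot m=-\frac{\delta^2\,\Gamma}{4\varepsilon^2Q^2}+O(\delta^3).
$$

**The maximizer.** At $\gamma=0$, the function $(1-m^2)/\delta$ thus has first derivative $\delta\Gamma/(2\varepsilon^2Q^2)+O(\delta^2)$. By (7), its second derivative is $\operatorname{Var}_\nu p/(2\varepsilon^2Q)+O(\delta)$. It converges in $C^2(I)$ to $V/4\varepsilon^2$, whose unique minimum is at $0$ and is nondegenerate. Uniqueness of $\gamma_*$ and its expansion follow from the implicit function theorem.

**The sign of $\Gamma$.** Put $v=4\varepsilon^2$. Under $\nu$,
$$
f=\log(r_+/r_-)+v/2+\sqrt v\,Z,
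$$
where the law of $Z$ is tilted by $1-p$. As $r\to0$, the tilt disappears and $p/(re^v)$ converges to $U=e^{\sqrt vZ-v/2}$. By dominated convergence,
$$
\frac{\Gamma}{(re^v)^3}\to\mathbb E\big[(U-1)(U-1-\sqrt vZ)^2\big]
=e^{3v}-3e^v+2-4v(e^v-1)+v^2 .
$$
The right side equals $\sum_{j\ge3}(3^j-3-4j)v^j/j!$, which is positive. Since $\Gamma$ is analytic in $r$, its zeros in $(0,1)$ are isolated. ∎

## C Computational details for sec. 3.4.2

Evenness of $J$ follows from $P(-h)=1-P(h)$.

Let $h,h'$ be independent draws from the density in Lemma 5. Put $x=(h+h')/2$, $z=(h-h')/2$, and $v=\omega^2$. Then
$$
P(h)-P(h')=\frac{\sinh z}{\cosh x+\cosh z},
$$
and $(x,z)$ has density proportional to $e^{-((x-c)^2+z^2)/v}/(\cosh x+\cosh z)$.

Write $Y=1+\cosh x$ and $u=\cosh z-1$. Conditioning on $x$ gives $2J(c)=\mathbb E[I_1(Y)/I_0(Y)]$, where
$$
I_0(Y)=\int_0^\infty\frac{e^{-z^2/v}}{Y+u}\,dz,\qquad I_1(Y)=\int_0^\infty\frac{e^{-z^2/v}\sinh^2z}{(Y+u)^3}\,dz .
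$$
Up to normalization, the density of $|x|$ depends on $c$ only through the factor $\cosh(2cx/v)$. It therefore has a strictly monotone likelihood ratio in $|c|$. It suffices to show that $I_1/I_0$ is strictly decreasing.

Since $u>0$, we have $-I_0'/I_0<1/Y$. Next, $-I_1'/I_1$ is the mean of $3/(Y+u)$ under the density in $u$ proportional to
$$
\frac{u}{(Y+u)^3}\cdot\Big(\sqrt{1+2/u}\;e^{-z(u)^2/v}\Big).
$$
Both $3/(Y+u)$ and the factor in parentheses decrease in $u$. Chebyshev's association inequality therefore gives
$$
-\frac{I_1'}{I_1}\ge3\,\frac{\int_0^\infty u(Y+u)^{-4}\,du}{\int_0^\infty u(Y+u)^{-3}\,du}=\frac1Y .
$$
Hence $(\log(I_1/I_0))'<0$. ∎
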